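# The bootstrap: when does one smoothing serve for every sum?

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The standard bootstrap reproduces the distribution of a sum only when that distribution is nearly normal. Smoothing can remove this restriction. If the resampling distribution is within a factor $1\pm\varepsilon$ of the population, then the joint distribution of any $p$ sums is reproduced on rectangles, up to a shift, with error at most $C(\varepsilon\log 2p)^{1/2}$. No moments or limit laws are assumed. When variances exist, the shift is the usual centring to within $C\varepsilon^{1/2}$ standard deviations. The bound yields a necessary and sufficient criterion for a smoothed bootstrap to be valid, up to a shift, for all sums at once. It extends, with additional factors, to nonlinear statistics built from local configurations of the sample. For Hölder densities bounded below on a cube, a single amount of smoothing attains, for every $p$, the smallest order of worst-case error open to any method. Unshrunk smoothing with a symmetric kernel never meets the criterion, but a locally shrunk version does so for smooth densities with tails of normal type.

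*Some key words and phrases:* exchangeable pair; high-dimensional bootstrap; minimax rate; nearest neighbour; shrinkage; smoothed bootstrap.

## 1. INTRODUCTION

### 1.1 The standard bootstrap

Let $X_1,\ldots,X_n$ be a sample from an unknown $r$-variate distribution $F$, and let $T$ be a statistic. A bootstrap estimates the law of $T$ by that of $T^*$, the same statistic computed from $n$ independent draws from an estimate $\hat F$. The standard bootstrap (Efron, 1979) takes $\hat F$ to be the empirical distribution $F_n$.

The basic case is a sum $T=\sum a(X_i)$, where $a$ may depend on $n$. Mammen (1992) showed that the standard bootstrap is then consistent exactly when the normal approximation with estimated variance is consistent. It fails for stable limits (Athreya, 1987), and for the counts of rare events that govern sample extremes (Bickel & Freedman, 1981). If $a$ is the indicator of a set of probability $1/n$, for instance, there is a chance of about $e^{-1}$ that the bootstrap distribution is a point mass.

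The theory for a large number $p$ of sums has a similar scope. Under moment and variance conditions, Chernozhukov, Chetverikov, Kato & Koike (2022) bound the error by a multiple of $\{B^2\log^5(np)/n\}^{1/4}$, where $B$ measures the size of the standardized summands. Related results are given by Deng & Zhang (2020) and Chernozhukov, Chetverikov, Kato & Koike (2026). Bounds of this type do not reach sums dominated by a few terms.

### 1.2 The smoothed bootstrap

Silverman & Young (1987) asked when $F_n$ should be replaced by a kernel estimate, with or without shrinkage. Their criteria concern the mean square error in estimating a fixed functional $\int a\,dF$, and the verdict depends on both $a$ and $F$. They left the amount of smoothing open, with an example suggesting that a general rule would be hard to find. Hall, DiCiccio & Romano (1989) explained that for smooth functionals the effect is only of second order.

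First-order gains are known for particular classes of statistics. The closest result to ours is that of Roycraft, Krebs & Polonik (2023), who prove consistency of the smoothed bootstrap for a fixed number of stabilizing statistics, under moment conditions and with $n^{1/2}$ scaling. They allow rougher densities and weaker forms of locality than we do. Tran, Ye, Ding & Han (2026) study bootstraps based on generative models.

We ask when a single $\hat F$ gives the sampling distribution of every sum. Section 2 answers this by means of a comparison inequality, and Section 3 extends the inequality to nonlinear local statistics. Section 4 determines the optimal order of smoothing for Hölder densities on a cube. Section 5 shows that shrinkage, which is a refinement for a fixed functional, can decide whether the method is uniformly valid.

Several earlier ideas are used. The censored second moments in our proofs come from the theory of concentration functions (Rogozin, 1961; Esseen, 1968), and the exchange of one observation with a copy comes from Stein (1986). Our bound has the same form as the noise sensitivity bounds of Peres (2004) for a half-space and Kane (2014) for a polytope in the discrete cube. One step resembles the anti-concentration inequality of O'Donnell, Servedio & Tan (2018). Götze & Zaitsev (2018) compare convolutions on polyhedra without moment conditions. The new task here is to compare sums from two different populations, uniformly in the summands and with sharp dependence on $p$.

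We now fix notation. For random $p$-vectors, $D(T,T^*)$ is the supremum of $|P(T\in A)-P(T^*\in A)|$ over closed rectangles $A$, bounded or not. Put

$$D_0(T,T^*)=\inf_{b}D(T,T^*-b),\qquad \Delta_{n,p}(F,G)=\sup_a D_0\Big\{\sum_{i=1}^n a(X_i),\sum_{i=1}^n a(X_i^*)\Big\},$$

where the $X_i^*$ are a sample from $G$ and $a$ ranges over all measurable functions into $\mathbb R^p$. We say that $G$ is *$\varepsilon$-close* to $F$ if, as measures,

$$(1-\varepsilon)F\le G\le(1+\varepsilon)F .$$

The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute in Section 2. Outer probability is understood where measurability is in doubt.

## 2. LINEAR STATISTICS

### 2.1 A comparison inequality

Samples from two $\varepsilon$-close distributions can be almost perfectly distinguishable once $n\varepsilon^2$ is large, so total variation is of no use here. Instead we move gradually from one distribution to the other, recentring as we go.

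Let $G_i$ be $\varepsilon$-close to $F_i$ for $i=1,\ldots,N$, where $0<\varepsilon\le\frac12$, and put $K=1/(2\varepsilon)$. For $0\le\theta\le1$, let $\xi_1,\xi_1',\ldots,\xi_N,\xi_N'$ be independent under $P_\theta$, with $\xi_i$ and $\xi_i'$ distributed as $F_{i\theta}=(1-\theta)F_i+\theta G_i$. The function

$$q_i=K\,d(G_i-F_i)/dF_{i\theta}$$

has mean zero under $F_{i\theta}$, and $|q_i|\le1$.

Let $T=T(\xi_1,\ldots,\xi_N)$ be any $p$-variate statistic, and let $z_i$ be the change in $T$ when $\xi_i$ is replaced by $\xi_i'$. With $w(x)=\max\{-1,\min(x,1)\}$, define

$$U_j=\sum_i w(z_{ij}),\qquad V_j=\sum_i q_i(\xi_i')w(z_{ij}),\qquad W_j=\sum_i w(z_{ij})^2 .$$

The following lemma is proved in Section 2.3.

**LEMMA 1**

*Suppose that $T$ has a density under $P_0$. Suppose that, for some $\Gamma$ and $0<\beta\le1$, and for all $\theta$,*

$$\min_jE_\theta W_j\ge\beta K,\qquad E_\theta\max_j|Z_j-E_\theta Z_j|\le\Gamma\quad(Z=U,V,W).$$

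*Put $b_j=K^{-1}\int_0^1E_\theta V_j\,d\theta$. Then the distance $D$ between $T$ under $P_0$ and $T-b$ under $P_1$ is at most $C\Gamma/(\beta K)$.*

We also use a standard consequence of Bernstein's inequality (Boucheron, Lugosi & Massart, 2013, Chapter 2). If each of $Z_1,\ldots,Z_p$ is a sum of independent variables bounded by 1 in modulus, and has variance at most $v$, where $v\ge\log2p$, then

$$E\max_j|Z_j-EZ_j|\le C(v\log2p)^{1/2}.\tag{2.1}$$

Our first theorem places no condition on the summands or on their number.

**THEOREM 1**

*Let $X_i\sim F_i$ be independent and let $X_i^*\sim G_i$ be independent, where $G_i$ is $\varepsilon$-close to $F_i$ and $\varepsilon>0$. For any measurable $\mathbb R^p$-valued functions $a_i$, put $T=\sum_{i=1}^n a_i(X_i)$ and $T^*=\sum_{i=1}^n a_i(X_i^*)$. There is a vector $b$ such that*

$$D(T,T^*-b)\le C(\varepsilon\log2p)^{1/2},\tag{2.2}$$

*and such that, whenever $T_j$ has finite variance,*

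$$|b_j-(ET_j^*-ET_j)|\le C(\varepsilon\operatorname{var}T_j)^{1/2}.\tag{2.3}$$

*If also $|a_{ij}|\le(\varepsilon\operatorname{var}T_j)^{1/2}$ for all $i$, then $b_j=ET_j^*-ET_j$.*

*Proof*

We may assume that $\varepsilon\le\frac12$ and $K\ge\log2p$, since otherwise (2.2) holds for any $b$. Take $\xi_1,\ldots,\xi_n$ to be the observations. Introduce $\lfloor K\rfloor+1$ auxiliary coordinates $\xi_i$, which are standard normal in $\mathbb R^p$ for every $\theta$, and add $\eta>0$ times their sum to $T$. The statistic now has a density.

If $T_j$ is divided by $\sigma_j$, then $E_0W_j$ is a continuous decreasing function of $\sigma_j$. It exceeds $K$ for small $\sigma_j$, because of the auxiliary terms, and tends to zero for large $\sigma_j$. Rescaling does not affect $D$, so we may arrange that $E_0W_j=K$ for every $j$.

Since $\frac12F_i\le F_{i\theta}\le\frac32F_i$, we have $K/4\le E_\theta W_j\le9K/4$. The pairs $(\xi_i',z_i)$ are independent, and each of $U_j,V_j,W_j$ has variance at most $E_\theta W_j$. By (2.1), Lemma 1 applies with $\beta=\frac14$ and $\Gamma=C(K\log2p)^{1/2}$. This gives (2.2) for the modified statistic.

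If $T_j$ has finite variance, then

$$\frac{d}{d\theta}E_\theta T_j=K^{-1}\sum_{i\le n}E_\theta\{q_i(\xi_i')z_{ij}\}.$$

Because $|x-w(x)|\le|x|\,|w(x)|$, the Cauchy–Schwarz inequality gives

$$|b_j-(E_1T_j-E_0T_j)|\le K^{-1}\sup_\theta\Big(E_\theta W_j\sum_{i\le n}E_\theta z_{ij}^2\Big)^{1/2}.\tag{2.4}$$

The last sum is at most $9/2$ times the variance of $T_j$ without the auxiliary terms. This proves (2.3), which does not depend on the scale.

Suppose next that $|a_{ij}|\le B=(\varepsilon\operatorname{var}T_j)^{1/2}$, with $B>0$. At the scale $2B$ no original increment is censored by $w$, and these increments contribute exactly $K$ to $E_0W_j$. Hence $\sigma_j\ge2B$, so that $w(z_{ij})=z_{ij}$ for $i\le n$, and the left side of (2.4) vanishes.

Finally let $\eta\to0$. We may suppose that the bound (2.2) is less than 1, in which case tightness shows that the shifts $b$ remain bounded. Take a convergent subsequence. The bound passes to continuity rectangles of the limiting laws, and from these to all closed rectangles. The assertions about $b_j$ are also preserved. ∎

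The shift is no obstacle to inference, as the following application shows. Let $a_1,\ldots,a_p$ be real functions with finite positive variances $\sigma_j^2$ under $F$. Let $\hat\sigma_j^2$ be their variances under $\hat F$, and let $\hat t$ be the $1-\alpha$ bootstrap quantile of

$$\max_j\ n^{-1/2}\hat\sigma_j^{-1}\Big|\sum_i\Big\{a_j(X_i^*)-\int a_j\,d\hat F\Big\}\Big| .$$

**COROLLARY**

*Suppose that $\hat F$ is $\varepsilon$-close to $F$ with probability at least $1-\delta$, where $0<\varepsilon\le\frac12$. Then the intervals*

$$\int a_j\,dF_n\ \pm\ n^{-1/2}\hat\sigma_j\{(1+2\varepsilon)\hat t+C\varepsilon^{1/2}\}$$

*cover all the $\int a_j\,dF$ with probability at least $1-\alpha-\delta-C(\varepsilon\log2p)^{1/2}$.*

*Proof*

Put $Q=\max_jn^{1/2}\sigma_j^{-1}|\int a_j\,d(F_n-F)|$. Let $t_0$ be the quantile of $Q$ at level $1-\alpha-C(\varepsilon\log2p)^{1/2}$, which we may assume positive. When $\hat F$ is $\varepsilon$-close to $F$, each $\hat\sigma_j^2/\sigma_j^2$ lies in $[1-\varepsilon,1+\varepsilon]$. Then (2.2) and (2.3) give $t_0\le(1+\varepsilon)^{1/2}\hat t+C\varepsilon^{1/2}$. If also $Q\le t_0$, all the intervals cover, since $(1+\varepsilon)/(1-\varepsilon)\le(1+2\varepsilon)^2$. ∎

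### 2.2 A criterion for uniform validity

Closeness may fail on a set that a sample of size $n$ is unlikely to visit. For distributions with densities $f$ and $g$, define

$$\rho_n(F,G)=\inf\Big\{\varepsilon>0:\ n\int(|g-f|-\varepsilon f)_+\le\varepsilon\Big\}.$$

The next theorem shows that this is the only relaxation possible.

**THEOREM 2**

*For $n\ge2$ and distributions $F$ and $G$ with densities,*

$$\tfrac16\min(\rho_n,1)\le\Delta_{n,1}\le\Delta_{n,p}\le C(\rho_n\log2p)^{1/2}.$$

*In particular, for a smoothed bootstrap, $\Delta_{n,1}(F,\hat F)\to0$ in probability if and only if $\rho_n(F,\hat F)\to0$ in probability.*

*Proof*

The middle inequality follows by adding components that are identically zero. For the upper bound we may take $\rho_n<\varepsilon\le\frac13$. Truncate $g$ to lie between $(1-\varepsilon)f$ and $(1+\varepsilon)f$, and renormalize. Each operation changes $g$ by at most $\varepsilon/n$ in $L^1$, and the result is $3\varepsilon$-close to $F$. The law of a sample of size $n$ changes by at most $\varepsilon$ in total variation. Now apply Theorem 1.

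For the lower bound take $0<\varepsilon<\min(\rho_n,1)$. One of the sets $\{g>(1+\varepsilon)f\}$ and $\{g<(1-\varepsilon)f\}$, call it $A$, satisfies

$$n|G(A)-F(A)|\ge\varepsilon/2.\tag{2.5}$$

On $A$ the difference $g-f$ has constant sign and modulus at least $\frac12\varepsilon\max(f,g)$. If the larger of $F(A)$ and $G(A)$ exceeds $1/n$, we may therefore pass to a subset for which it equals $1/n$, and (2.5) still holds.

Let $T$ and $T^*$ count the points in $A$. Their probabilities of being zero are both at least $\frac14$, and differ by at least $\varepsilon/(2e)$. Hence $D(T,T^*)\ge\varepsilon/6$. If $b\ne0$, the leftmost atom of one of $T$ and $T^*-b$ lies outside the support of the other, so that $D(T,T^*-b)\ge\frac14$. ∎

The criterion does not mention the statistic. Once it is met, the same $\hat F$ serves for Poisson counts, for heavy-tailed summands such as $1/x$, and for sample moments of an order that grows with $n$.

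There is also a version for ordinary kernel estimates. Suppose that $f$ is bounded away from zero on a compact set of probability less than 1, and that $\hat f\to f$ uniformly there, in probability. Treat the complement of the set as a single point. Theorem 1 then gives consistency in $D_0$, uniformly over all $a$ that are constant off the set.

### 2.3 Some technical details

We now prove Lemma 1. For a vector $y$, let $M(y)$ be its largest component and $J(y)$ the first index at which this is attained. Put $\psi(x)=4+3w(x/3)$, so that $1\le\psi\le7$ and $\psi$ has unit slope on $[-3,3]$. Fix a smooth function $\phi$ with values in $[0,1]$, equal to 1 on $(-\infty,-1]$ and to 0 on $[1,\infty)$.

Given vectors $y$ and $z$, write $M,J$ for the values at $y$ and $M',J'$ for those at $y+z$. Define

$$\Psi(y,z)=w(z_{J'})\psi(M')-w(z_J)\psi(M).$$

This one quantity controls both concentration and Taylor remainders, through the inequalities

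$$w(z_J)^2\,1(|M|\le2)\le2\Psi,\tag{2.6}$$

$$|\phi(M')-\phi(M)-\phi'(M)w(z_J)|\le C\Psi.\tag{2.7}$$

To prove them, put $d=M'-M$, and note that $z_J\le d\le z_{J'}$. Let $e=w(d)-w(z_J)\ge0$. All three terms of

$$\Psi=\{w(z_{J'})-w(d)\}\psi(M')+e\,\psi(M)+w(d)\{\psi(M')-\psi(M)\}\tag{2.8}$$

are nonnegative.

Suppose that $|M|\le2$. Then (2.8) gives $\Psi\ge e+w(d)^2$. Since $w(z_J)^2\le w(d)^2+2e$, we obtain (2.6). Taylor's theorem when $|d|\le1$, and boundedness when $|d|>1$, show that $|\phi(M')-\phi(M)-\phi'(M)w(d)|\le Cw(d)^2$. This gives (2.7).

Suppose instead that $|M|>2$, so that $\phi'(M)=0$. If $\phi(M')\ne\phi(M)$, the interval between $M$ and $M'$ contains $[-2,-1]$ or $[1,2]$. The last term of (2.8) is then at least 1, and (2.7) again holds.

It suffices to treat bounded rectangles. Append the components of $-T$ to those of $T$. The hypotheses are unaffected, the new shifts are $-b_j$, and the event that $T$ lies in a given rectangle becomes $\{M(T-t)\le0\}$ for some $t\in\mathbb R^{2p}$. Put

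$$b(\theta)=K^{-1}\int_0^\theta E_\tau V\,d\tau,\qquad Y=T-t-b(\theta),$$

and from now on let $M=M(Y)$ and $J=J(Y)$.

Exchanging $\xi_i$ and $\xi_i'$ preserves $P_\theta$ and carries $(Y,z_i)$ to $(Y+z_i,-z_i)$. Since $w$ is odd, $E_\theta U_j=0$, and

$$\sum_iE_\theta\Psi(Y,z_i)=-2E_\theta\{\psi(M)U_J\}\le14\Gamma.\tag{2.9}$$

From (2.6) and (2.9),

$$\beta K\,P_\theta(|M|\le2)\le E_\theta\{W_J1(|M|\le2)\}+\Gamma\le29\Gamma.\tag{2.10}$$

Now let $H(\theta)=E_\theta\phi(M)$. The law of $(\xi_1,\ldots,\xi_N)$ and the vector $b(\theta)$ are polynomials in $\theta$. Ties for the maximum have probability zero, since the original $p$-vector has a density. Thus $H$ is differentiable. As $q_i(\xi_i')$ has mean zero and is independent of $Y$,

$$KH'(\theta)=\sum_iE_\theta\big(q_i(\xi_i')[\phi\{M(Y+z_i)\}-\phi(M)-\phi'(M)w(z_{iJ})]\big)+E_\theta\{\phi'(M)(V-E_\theta V)_J\}.$$

The first term is at most $C\Gamma$ in modulus by (2.7) and (2.9), and so is the second by hypothesis. Hence $|H(1)-H(0)|\le C\Gamma/K$. By (2.10), $H(\theta)$ differs from $P_\theta(M\le0)$ by at most $29\Gamma/(\beta K)$. Taking $\theta=0$ and $\theta=1$ completes the proof of Lemma 1. ∎

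## 3. MORE GENERAL STATISTICS

### 3.1 Local statistics

The repeated values in a standard bootstrap sample distort statistics that depend on pairs or clusters of nearby points. Lemma 1 does not require linearity, so we can treat such statistics directly, without a linear approximation.

Partition the sample space into cells $B_1,\ldots,B_R$. Suppose given a symmetric relation under which each cell has at most $k$ neighbours, itself included. Call $T$ *local* if $T=\sum_ut_u$, where $t_u$ is any measurable $\mathbb R^p$-valued function of the unordered sample points in the neighbours of $B_u$.

**THEOREM 3**

*Suppose that $n\ge3$, that $F(B_u)\le\kappa/R$ for all $u$, and that $\mu=n/R\ge\log n$. Let $G$ be $\varepsilon$-close to $F$, with $\varepsilon>0$. Let $T$ and $T^*$ be a local statistic computed from samples of size $n$ from $F$ and from $G$. There is a vector $b$ such that*

$$D(T,T^*-b)\le C\{\varepsilon\mu\log(2np)\}^{1/2},$$

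*where $C$ depends only on $k$ and $\kappa$. If $T_j$ has finite variance, then $b_j$ is within $C(\varepsilon v_j)^{1/2}$ of $ET_j^*-ET_j$, where $v_j=\sup_\theta\sum_{i\le n}E_\theta z_{ij}^2$.*

*Proof*

Put $L=\log(2np)$ and $F_\theta=(1-\theta)F+\theta G$. We may assume that $\varepsilon\mu L$ is below a small constant. Introduce auxiliary normal terms as in Theorem 1, and let $U^0,V^0,W^0$ be the parts of $U,V,W$ that come from the $n$ observations.

For any finite configuration of points, let $z(y,y')$ be the change in $T$ when the point $y$ is moved to $y'$. According as $Z$ is $U$, $V$ or $W$, let $\zeta_j$ be $w(z_j)$, $q(y')w(z_j)$ or $w(z_j)^2$. Define

$$Z_j(u,v)=I_{uv}\sum_{y\in B_u}\int_{B_v}\zeta_j(y,y')\,dF_\theta(y').$$

Here the sum is over points of the configuration. The factor $I_{uv}$ indicates that no cell within two steps of $B_u$ or $B_v$ holds more than $A\mu$ points, where $A$ is a large constant. The variable $Z_j(u,v)$ depends only on these cells, of which there are at most $2k^2$. With $\omega=2\kappa A\mu/R$, the Cauchy–Schwarz inequality gives

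$$|Z_j(u,v)|\le\omega,\qquad Z_j(u,v)^2\le\omega W_j(u,v).\tag{3.1}$$

First let the configuration be a Poisson process with mean measure $nF_\theta$. Let $K_j(\theta)$ be the expectation of $\sum_{u,v}W_j(u,v)$. When $I_{uv}=1$, the likelihood ratio of $\theta$ to $0$ on the relevant cells lies between $e^{-C\varepsilon\mu}$ and $e^{C\varepsilon\mu}$. Hence

$$cK_j(0)\le K_j(\theta)\le CK_j(0).\tag{3.2}$$

By the continuity argument of Theorem 1, we can scale $T_j$ so that $K_j(0)$ and the auxiliary contribution to $EW_j$ add up to $K$.

Next split the double sum into diagonals, in the manner of Hoeffding (1963). For fixed $s$, consider the variables $Z_j(u,u+s)$, with indices taken modulo $R$. Each cell is used by at most $2k^2$ of them. Greedy colouring therefore divides them into at most $4k^4$ classes, within each of which they are independent. Let $K_{js}$ be the expectation of $\sum_uW_j(u,u+s)$. By (3.1) and Bernstein's inequality, outside an event of probability $Cn^{-5}$, every sum $\sum_uZ_j(u,u+s)$ is within

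$$C\{(\omega K_{js}L)^{1/2}+\omega L\}$$

of its mean. Now $\sum_sK_{js}\le CK$ and $\omega R\le C\mu$. Summing over $s$ and using the Cauchy–Schwarz inequality, we find that every $\sum_{u,v}Z_j(u,v)$ is within $C(\mu KL)^{1/2}$ of its mean. Since $\mu\ge\log n$, we can also choose $A$ so that all the $I_{uv}$ equal 1, except with probability $n^{-5}$.

Condition the process to have $n$ points. It becomes a sample from $F_\theta$, and the exceptional probabilities are multiplied by at most $3n^{1/2}$. When all the $I_{uv}$ equal 1, the sum $\sum_{u,v}Z_j(u,v)$ is the conditional mean of $Z_j^0$ given the sample. Except with probability $Cn^{-4}$, these conditional means are therefore within $C(\mu KL)^{1/2}$ of constants. For $W_j^0$ the constant is $K_j(\theta)$.

Given the sample, the summands of $Z_j^0$ are independent. Their total variance is at most the conditional mean of $W_j^0$, which is at most $CK$ off the exceptional event. Apply (2.1) to these summands, and also to the auxiliary terms. The exceptional event is negligible, since $Z_j^0$ and the constants are bounded by $n$. We conclude that

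$$E_\theta\max_j|Z_j-E_\theta Z_j|\le C(\mu KL)^{1/2},\qquad|E_\theta W_j^0-K_j(\theta)|\le C(\mu KL)^{1/2}.$$

Because $\mu L/K$ is small, (3.2) now gives $cK\le E_\theta W_j\le CK$. Lemma 1 and (2.4) yield the two assertions, and the auxiliary terms are removed as before. ∎

### 3.2 Nearest neighbour statistics

Let $F$ have a density on $[0,1]^r$ that is bounded above and away from zero. Let $T=\sum_ia(X_i;X_{i1},\ldots,X_{il})$, where $X_{i1},\ldots,X_{il}$ are the $l$ nearest neighbours of $X_i$, with $l$ fixed and $a$ arbitrary. Examples are the total edge length of the nearest neighbour graph and nearest neighbour estimates of entropy.

Take equal cubic cells, with $\mu$ a large multiple of $\log n$. Under $F$, or under an $\varepsilon$-close $G$ with $\varepsilon\le\frac12$, every cell holds more than $l$ points except with probability $1/n$. On this event all the required neighbours lie a bounded number of cells away, so $T$ agrees with a local statistic. Hence

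$$D_0(T,T^*)\le C\{\varepsilon\log n\,\log(2np)\}^{1/2}+2/n .$$

Neither a central limit theorem nor a lower bound on the variance of $T$ is needed.

## 4. HOW MUCH TO SMOOTH

Fix $s>0$ and $\Lambda>0$. Let $\mathcal H$ be the class of densities $f\ge\frac12$ on $[0,1]^r$ for which $f-1$ has Hölder norm of order $s$ at most $\Lambda$. Put

$$h=(n^{-1}\log n)^{1/(2s+r)},\qquad\varepsilon_n=h^s .$$

This is the classical order of bandwidth for estimating $f$ in the uniform norm (Khas'minskii, 1978). Silverman & Young (1987) showed that the best bandwidth for one functional can be far from the best bandwidth for the density. When the distributions of all sums are wanted, the two problems have the same answer. Constants in this section depend on $r$, $s$ and $\Lambda$.

**THEOREM 4**

*Let $n$ be sufficiently large.*

*(i) There is a smoothed estimate $\hat F$, with bandwidth of order $h$, such that for every $f\in\mathcal H$, with probability at least $1-1/n$,*

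$$\Delta_{n,p}(F,\hat F)\le C(\varepsilon_n\log2p)^{1/2}\quad\text{for all }p .$$

*(ii) Take any $p$ and any method, bootstrap or otherwise, that estimates the law of $\sum a(X_i)$ for each $\mathbb R^p$-valued $a$. For some $f\in\mathcal H$, with probability at least $\frac12$, its error in $D_0$ is at least $c\min\{1,(\varepsilon_n\log2p)^{1/2}\}$ for some $a$.*

*Proof*

For (i), project $F_n$ orthogonally on to the piecewise polynomials of degree less than $s$ over a grid of cubes with side of order $h$. The bias is uniformly $O(h^s)$. By Bernstein's inequality, with probability at least $1-1/n$, all coefficients in a local orthonormal basis are within $C(n^{-1}\log n)^{1/2}$ of their means. The uniform error is then at most $C\varepsilon_n$. The estimate has integral 1 and is positive on this event; whenever it is not positive, replace it by the uniform density. Theorem 1 now gives (i).

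For (ii), fix a smooth function $\chi$ supported inside the unit cube, with $\int\chi=0$, $|\chi|\le1$ and $\chi=1$ on a subcube. Take $R=\lfloor1/h\rfloor^r$ disjoint cubes of side $h$, with corners $x_u$, and put

$$f_u(x)=1+\varepsilon\chi\{(x-x_u)/h\},\qquad\varepsilon=c_1\varepsilon_n .$$

For small $c_1$ these densities lie in $\mathcal H$. The Kullback–Leibler divergence of a sample from $f_u$, relative to a uniform sample, is at most $n\varepsilon^2h^r=c_1^2\log n\le\frac14\log R$. By Fano's inequality (Tsybakov, 2009, Chapter 2), any guess of $u$ is wrong, for some $u$, with probability at least $\frac34-\log2/\log R\ge\frac12$. Since $D_0$ satisfies the triangle inequality, it suffices to find, for each $u\ne v$, a sum whose laws under $f_u$ and $f_v$ are separated by the stated order.

Let $B$ be the subcube on which $f_u=1+\varepsilon$ and $f_v=1$. Let $\nu$ be $n$ times its volume, so that $\nu\varepsilon^2$ is a constant multiple of $\log n$. Put $\lambda=\delta/\varepsilon$, where $\delta\le\frac14$ is a small constant. By setting surplus components to zero, we may assume that $\log2p\le c_2\lambda$, with $c_2$ small.

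Choose $a$ to vanish off $B$ and, for $X$ uniform on $B$, to have independent Poisson components of mean $\lambda/\nu$. Given the number $N$ of points in $B$, the components of the sum are independent Poisson variables with mean $\lambda N/\nu$. Call this mean $\lambda_0$ under $f_v$ and $\lambda_1$ under $f_u$. Their expectations are $\lambda$ and $\lambda+\delta$.

Couple the two counts so that their difference is binomial with mean $\nu\varepsilon$, which tends to infinity. Then $\lambda_1\ge\lambda_0$ always, and $\lambda_1-\lambda_0\ge\delta/2$ with probability tending to 1. Each $\lambda_i$ is within $\frac18$ of its expectation, except with probability $2\exp(-c\nu\varepsilon^2/\delta^2)$. For small $\delta$ this is at most $1/n$.

Write $\pi_k(x)$ and $\Pi_k(x)$ for the probability function and distribution function of the Poisson law with mean $x$. Put $m=\lceil p/2\rceil$, let $k$ be the least integer with $1-\Pi_k(\lambda)\le1/(4m)$, and put $\pi=\pi_k(\lambda)$.

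For $0\le y\le\lambda^{1/2}$, the logarithm of the Poisson tail beyond $\lambda+y\lambda^{1/2}$ lies between $-C(1+y^2)$ and $-cy^2$. Together with the central limit theorem for bounded $m$, this shows that $k-\lambda$ is of exact order $(\lambda\log2p)^{1/2}$. Comparison with a geometric series gives

$$\frac1{4m}<\sum_{i\ge k}\pi_i(\lambda)\le\frac{(k+1)\pi}{k+1-\lambda},$$

and hence

$$m\pi\ge c(\varepsilon\log2p)^{1/2}.\tag{4.1}$$

Since $k/\lambda$ is near 1, both $\pi_k(x)$ and $\pi_{k+1}(x)$ lie between $0.9\pi$ and $1.1\pi$ for $|x-\lambda|\le1$. In particular $0.9\pi\le1/(4m)$. Let $\lambda-\frac18\le x\le x'\le\lambda+\frac38$. As $\Pi_k'=-\pi_k$, we have $\Pi_k(x')\ge1-1/(2m)$, and therefore

$$\Pi_k(x)^m-\Pi_k(x')^m\ge0.4\,m\pi(x'-x),\qquad\Pi_{k+1}(x')^m-\Pi_k(x)^m\ge0.1\,m\pi .$$

Substitute $\lambda_0$ and $\lambda_1$ and take expectations. By (4.1), terms of order $1/n$ are negligible, so

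$$E\,\Pi_k(\lambda_1)^m+cm\pi\ \le\ E\,\Pi_k(\lambda_0)^m\ \le\ E\,\Pi_{k+1}(\lambda_1)^m-cm\pi.\tag{4.2}$$

Now subtract any vector $b$ from the sum under $f_u$. Either there are $m$ indices with $b_j<1$, or there are $m$ indices with $b_j\ge1$. Consider the event that these $m$ components are all at most $k$. Its probability is at most $E\,\Pi_k(\lambda_1)^m$ in the first case, and at least $E\,\Pi_{k+1}(\lambda_1)^m$ in the second. For the unshifted sum under $f_v$ it is $E\,\Pi_k(\lambda_0)^m$. The required separation follows from (4.1) and (4.2). ∎

Thus uniform consistency in $D_0$, over $\mathcal H$ and all $p$-variate sums, is possible if and only if $\varepsilon_n\log2p\to0$. Whenever it is possible, the smoothed bootstrap achieves it. The same construction shows that the order of the bound (2.2) cannot be improved.

## 5. THE ROLE OF SHRINKAGE

### 5.1 Three smoothed bootstraps

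The criterion of Theorem 2 asks for small relative error out to a region of probability $o(1/n)$, and so beyond the range of the data. We now examine whether a kernel method can provide this.

Let $Y=X_I+hZ$, where $I$ is uniform on $\{1,\ldots,n\}$ and $Z$ is standard normal. Let $\tilde f$ be the density of $Y$ given the data. The *unshrunk* bootstrap resamples $Y$. The *shrunk* bootstrap of Silverman & Young (1987), with their matrix $V$ fixed at the identity, resamples $(1+h^2)^{-1/2}Y$. The *locally shrunk* bootstrap resamples $S(Y)$, where

$$S(y)=y+\tfrac12h^2\nabla\log\tilde f(y).$$

This moves $y$ half way towards the kernel-weighted mean of the data, so it is simple to simulate. The map is the half-denoising step of Hyvärinen (2025), and is related to the data sharpening of Choi & Hall (1999).

We say that $f=e^\ell$ has *tails of normal type* if $\ell$ is twice continuously differentiable on $\mathbb R^r$ and, for positive constants $\Lambda$ and $\kappa$,

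$$\|\nabla^2\ell(x)\|\le\Lambda,\qquad x\cdot\nabla\ell(x)\le\Lambda-\kappa|x|^2.\tag{5.1}$$

Finite mixtures of normal densities with a common variance matrix are examples.

**THEOREM 5**

*(i) For every density $f$, every symmetric kernel density and every choice of positive bandwidths, possibly data-dependent, the unshrunk estimate satisfies $\liminf P\{\Delta_{n,1}(F,\hat F)\ge1/12\}>0$.*

*(ii) Suppose that $f$ has tails of normal type and that $h=(\log n)^{-\gamma}$, where $\frac14<\gamma<\frac12$. Then the locally shrunk estimate has $\rho_n(F,\hat F)=O_p\{(\log n)^{1-4\gamma}\}$.*

*(iii) If in addition $\nabla\ell(x)+x$ is bounded, the shrunk estimate has $\rho_n(F,\hat F)=O_p\{(\log n)^{1/2-2\gamma}\}$.*

In cases (ii) and (iii), Theorem 2 gives $\Delta_{n,p}(F,\hat F)\to0$ in probability for each fixed $p$.

*Proof of (i)*

Take a closed half-space $A$ with $F(A)=1/n$. With probability bounded away from zero for large $n$, it contains at least four observations. Symmetric noise leaves each of them in $A$ with probability at least $\frac12$, so that $\hat F(A)\ge2/n$. Then $\rho_n\ge\frac12$, and Theorem 2 applies. ∎

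### 5.2 Proof of parts (ii) and (iii)

Constants may now depend on $f$ and $\gamma$. Put $m=\log n$, so that $h^2m\to\infty$ and $h^4m\to0$. From (5.1),

$$-C(1+|x|^2)\le\ell(x)\le C-c|x|^2,\qquad c|x|-C\le|\nabla\ell(x)|\le C(1+|x|).$$

Let $\varphi_h$ be the density of $hZ$, and put $f_h=f*\varphi_h=e^u$. Choose a constant $A$ so that both $f$ and $f_h$ give probability $O(n^{-2})$ to $\{|y|>Am^{1/2}/3\}$.

We first study $u$. Bounding $\ell(y+z)$ between the quadratics $\ell(y)+z\cdot\nabla\ell(y)\pm\frac12\Lambda|z|^2$, and integrating against $\varphi_h$, gives

$$u(y)=\ell(y)+\tfrac12h^2|\nabla\ell(y)|^2+O(h^4m)\tag{5.2}$$

for $|y|\le2Am^{1/2}$. Let $\zeta$ have density proportional to $f(y+z)\varphi_h(z)$. Then

$$\nabla u(y)=E\,\nabla\ell(y+\zeta),\qquad\nabla^2u(y)=h^{-4}\operatorname{var}\zeta-h^{-2}I .$$

Integration by parts gives $(h^{-2}-\Lambda)E|\zeta|^2\le r+|\nabla\ell(y)|\,E|\zeta|$. Hence, in the same range,

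$$\nabla u(y)=\nabla\ell(y)+O(h^2m^{1/2}).\tag{5.3}$$

The negative log density of $\zeta$ has Hessian between $(h^{-2}\pm\Lambda)I$. By the Cramér–Rao inequality and that of Brascamp & Lieb (1976), its variance matrix lies between the inverses of these two matrices. Thus $\|\nabla^2u\|\le2\Lambda$ everywhere, for large $n$.

Next we bound the random error. Put $\tau=n^{-1}m^{-r-1}$ and

$$\Omega=\{y:\ |y|\le Am^{1/2},\ f_h(y)\ge\tau\}.$$

The complement of $\Omega$ has probability $O\{(nm)^{-1}\}$ under $f_h$, and hence $O_p\{(nm)^{-1}\}$ under $\tilde f$.

Let $h'=(2/3)^{1/2}h$. For each multi-index $\alpha$ we have $(\partial^\alpha\varphi_h)^2\le Ch^{-2|\alpha|-r}\varphi_{h'}$. Applying (5.2) to both $h$ and $h'$ gives

$$\frac{\operatorname{var}\partial^\alpha\tilde f(y)}{f_h(y)^2}\le Ch^{-2|\alpha|-r}\,\frac{\exp\{-h^2|\nabla\ell(y)|^2/6\}}{nf_h(y)}.\tag{5.4}$$

Let $y$ be within $1/m$ of $\Omega$. Since $|\nabla u|\le Cm^{1/2}$ there, $f_h(y)\ge\tau/2$. If $f_h(y)\ge n^{-1/2}$, then (5.4) is at most $m^Cn^{-1/2}$. Otherwise (5.2) forces $|y|^2\ge cm$, so that $|\nabla\ell(y)|^2\ge cm$, and (5.4) is at most $m^C\exp(-cm^{1-2\gamma})$. In both cases it is smaller than every power of $1/m$.

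Cover $\Omega$ by at most $m^C$ balls of radius $1/m$ centred in $\Omega$. On each ball $f_h$ varies by a factor $1+o(1)$. By Sobolev's inequality, the squared supremum of a function on such a ball is at most $C$ times the sum of the mean squares, over the ball, of its derivatives of orders up to $r$. Hence

$$\max_{|\alpha|\le2}\ \sup_\Omega\ |\partial^\alpha(\tilde f-f_h)|/f_h=O_p(m^{-k})$$

for every $k$. With probability tending to 1, therefore, $\log\tilde f-u$ and its first two derivatives are at most $m^{-2}$ in norm throughout $\Omega$. We work on this event.

For any mixture of translates of $\varphi_h$, the Hessian of the log density is at least $-h^{-2}I$. The Jacobian matrix $S'$ is thus symmetric and at least $\frac12I$ everywhere. It follows that $S$ is a diffeomorphism of $\mathbb R^r$ whose inverse has Lipschitz constant 2. The density of $S(Y)$ is given by

$$\hat f\{S(y)\}=\tilde f(y)/\det S'(y).$$

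On $\Omega$ we have $\log\det S'=O(h^2)$. Also, by (5.3) and Taylor's theorem,

$$\ell\{S(y)\}=\ell(y)+\tfrac12h^2|\nabla\ell(y)|^2+O(h^4m).\tag{5.5}$$

The large middle terms of (5.2) and (5.5) cancel, leaving $\log(\hat f/f)=O(h^4m)$ on $S(\Omega)$.

It remains to bound the mass outside $S(\Omega)$. Under $\hat F$ this is $O_p\{(nm)^{-1}\}$, as noted above. For $F$, take any $x$ with $|x|\le Am^{1/2}/3$ and $f(x)\ge2\tau$. Let $y_0$ solve $y_0+\frac12h^2\nabla u(y_0)=x$. The bound on $\nabla^2u$ shows that $y_0$ exists and that $|y_0|\le Am^{1/2}/2$.

The expansion (5.5) holds for this deterministic map too, so $f_h(y_0)/f(x)\to1$ uniformly. The ball of radius $1/m$ about $y_0$ therefore lies in $\Omega$. Since $|S(y_0)-x|\le m^{-2}$, the point $S^{-1}(x)$ lies in this ball, and so $x\in S(\Omega)$. The remaining values of $x$ have probability $O\{(nm)^{-1}\}$ under $F$.

We conclude that, for a suitable $C$,

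$$n\int(|\hat f-f|-Ch^4m\,f)_+=O_p(1/m)=o_p(h^4m).$$

This proves (ii).

For (iii), repeat the argument with $S(y)=(1+h^2)^{-1/2}y$ and $y_0=S^{-1}(x)$. The middle term of (5.5) becomes $-\frac12h^2y\cdot\nabla\ell(y)$. Hence, at $S(y)$,

$$\log(\hat f/f)=\tfrac12h^2\,\nabla\ell(y)\cdot\{\nabla\ell(y)+y\}+O(h^4m).$$

Under the additional hypothesis this is $O(h^2m^{1/2})$, which tends to zero. The rest of the proof is unchanged. ∎

## 6. DISCUSSION

The results replace assumptions on the statistic by assumptions on the population, and this exchange has costs. The rate in Theorem 4 deteriorates with the dimension $r$ of the observations. For one well-behaved sum, the standard bootstrap can be more accurate than our worst-case bound and needs no density.

On unbounded supports we have obtained only logarithmic rates, and only for tails of normal type, although the summands $a(X)$ may have tails of any weight. We have not determined whether the factor $\mu$ in Theorem 3 can be reduced. The constants have not been optimized, and no simulations are reported.

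## REFERENCES

Athreya, K. B. (1987). Bootstrap of the mean in the infinite variance case. *Ann. Statist.* 15, 724–731.

Bickel, P. J. & Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* 9, 1196–1217.

Boucheron, S., Lugosi, G. & Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Brascamp, H. J. & Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 366–389.

Chernozhukov, V., Chetverikov, D., Kato, K. & Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.* 50, 2562–2586.

Chernozhukov, V., Chetverikov, D., Kato, K. & Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Choi, E. & Hall, P. (1999). Data sharpening as a prelude to density estimation. *Biometrika* 86, 941–947.

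Deng, H. & Zhang, C.-H. (2020). Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. *Ann. Statist.* 48, 3643–3671.

Efron, B. (1979). Bootstrap methods: another look at the jackknife. *Ann. Statist.* 7, 1–26.

Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahr. verw. Geb.* 9, 290–308.

Götze, F. & Zaitsev, A. Yu. (2018). Estimates for the closeness of convolutions of probability distributions on convex polyhedra. arXiv:1812.07473.

Hall, P., DiCiccio, T. J. & Romano, J. P. (1989). On smoothing and the bootstrap. *Ann. Statist.* 17, 692–704.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Am. Statist. Assoc.* 58, 13–30.

Hyvärinen, A. (2025). A noise-corrected Langevin algorithm and sampling by half-denoising. *Trans. Mach. Learn. Res.*

Kane, D. M. (2014). The average sensitivity of an intersection of half spaces. *Proc. 46th ACM Symp. Theory of Computing*, 437–440.

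Khas'minskii, R. Z. (1978). A lower bound on the risks of nonparametric estimates of densities in the uniform metric. *Theory Probab. Appl.* 23, 794–798.

Mammen, E. (1992). Bootstrap, wild bootstrap, and asymptotic normality. *Probab. Theory Rel. Fields* 93, 439–455.

O'Donnell, R., Servedio, R. A. & Tan, L.-Y. (2018). Fooling polytopes. arXiv:1808.04035.

Peres, Y. (2004). Noise stability of weighted majority. arXiv:math/0412377.

Rogozin, B. A. (1961). On the increase of dispersion of sums of independent random variables. *Theory Probab. Appl.* 6, 97–99.

Roycraft, B., Krebs, J. & Polonik, W. (2023). Bootstrapping persistent Betti numbers and other stabilizing statistics. *Ann. Statist.* 51, 1484–1509.

Silverman, B. W. & Young, G. A. (1987). The bootstrap: to smooth or not to smooth? *Biometrika* 74, 469–479.

Stein, C. (1986). *Approximate Computation of Expectations.* Hayward: Institute of Mathematical Statistics.

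Tran, L., Ye, T., Ding, P. & Han, F. (2026). Generative modeling for the bootstrap. arXiv:2602.17052.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* New York: Springer.
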